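# Query Obfuscation: The Price of Perfect Indistinguishability

Claude

*Autonomous unpublished manuscript*

***Abstract*—A block obfuscator hides a web query among artificial ones. Houssiau et al. evaluate it against three attacks: finding the query (*indistinguishability*), finding its topic (*coverage*), and finding the query from a hint about its topic (*imprecision*). They treat perfect indistinguishability, under which all queries of a block are equally likely to be genuine, as the best case. We show that it can instead destroy both other guarantees. For every $\varepsilon>0$, we construct a finite query space and a user for which one obfuscator holds all three attacks to success probability $\varepsilon$, while every perfectly indistinguishable obfuscator, of any block size, loses to each of the last two with probability at least $1-\varepsilon$. For imprecision, this already happens in the Euclidean plane. We then determine the worst-case loss. Suppose no query has probability above $\tau$, and $N\le M\le 1/(6\tau)$. Any obfuscator of block size $N$ can be replaced by a perfectly indistinguishable one of block size $M$, turning a coverage or imprecision level $\alpha$ into at most $C\,(1-(1-\alpha)N^{-\alpha/(1-\alpha)})$. Here $C\le6$, and $C\to1$ when $N\ll M\ll1/\tau$. In that regime, the formula is asymptotically tight at $\alpha=1/h$ for every integer $2\le h\le\sqrt N/2$, and the worst-case ratio is $(1+o(1))\ln N$.**

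***Index Terms*—Privacy, obfuscation, lower bounds.**

## I. Introduction

People who search the web cannot usually count on the service to protect their queries. Query obfuscation lets them act alone: a program on their machine sends each genuine query together with artificial ones. The obvious danger is that the artificial queries will be recognized and discarded [2]. Designers have therefore tried to make all the queries sent equally plausible [3], [4].

Houssiau, Liénart, Hendrickx and de Montjoye [1] formalized this goal as *perfect indistinguishability*. They also formalized two further requirements: *coverage*, which protects the topic of the query, and *imprecision*, which protects the query from an adversary who later learns its topic. Perfect indistinguishability underlies much of their analysis. Their tradeoff between coverage and imprecision assumes it as a "best-case scenario", and their obfuscators are built to achieve it, with the other two guarantees tuned afterwards.

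However, a block that is balanced when it is sent need not be balanced once a hint arrives. A hint is stronger evidence for a query with few neighbors than for a query with many. To cancel this evidence, an obfuscator must make the first kind of query less likely to be genuine in advance. Perfect indistinguishability forbids this.

### A. Our Contributions

We first show that perfect indistinguishability can remove almost all protection. For some users in the plane, it makes imprecision unattainable at any block size, although a simple imperfect obfuscator meets all three requirements (Theorem 1). In a general metric space, it can make coverage unattainable as well (Theorem 2). The separation for imprecision also holds for a uniform user, against block sizes up to any bound fixed in advance (Theorem 3).

We then bound the loss. For users whose most likely query is sufficiently rare, we convert any obfuscator into a perfectly indistinguishable one, with an explicit guarantee against all attacks at once (Theorem 4). When the new block is much larger than the old one and the user is sufficiently diffuse, our examples match this guarantee, including its leading constant (Theorem 5).

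Finally, we show that indistinguishability and imprecision can be in direct conflict. For some users in the plane, every obfuscator needs a block size exponential in the inverse of its imprecision level (Corollary 1).

## II. Obfuscator and Adversary Model

### A. Setup and Assumptions

We use the model of [1]. The query space $\mathcal Q$ is a countable metric space with closed balls $B[x,R]$. The user query $X$ has distribution $T_X$, and we write
$$\tau=\max_x T_X(x).$$
An obfuscator of block size $N$ maps $X$ to a random block $Z$ of $N$ distinct queries containing $X$. The adversary knows both $T_X$ and the obfuscator. We write $p_Z$ for the posterior distribution of $X$ given $Z$. Our constructions describe blocks as sets, which are sent in uniformly random order.

### B. Privacy Games

In the indistinguishability game, the adversary must find $X$. In the coverage game, they must name a point of $\mathcal Q$ within distance $R_{cov}$ of $X$. In the imprecision game, they must find $X$ after receiving a hint drawn uniformly from $B[X,R_{imp}]$, which is assumed finite. We write $K(q|x)$ for the distribution of the hint. The optimal success probabilities are $\alpha_{ind}$, $\alpha_{cov}$ and $\alpha_{imp}$, so smaller values mean better privacy.

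On a fixed block, a strategy is summarized by its probability $g(x)$ of winning when $X=x$. We therefore call any nonempty set $\mathcal G\subseteq[0,1]^{\mathcal Q}$ a *game*. For finitely supported $w\ge0$, let
$$V(w)=\sup_{g\in\mathcal G}\sum_x w(x)g(x).$$
The function $V$ is monotone, positively homogeneous and subadditive. We write $V(S)$ for its value on the indicator of a set $S$. Since the adversary can optimize each block separately, their optimal success probability is $\alpha=\mathbb E[V(p_Z)]$. The three games above have
$$V_{ind}(w)=\max_x w(x),\qquad V_{cov}(w)=\max_y \sum_{x\in B[y,R_{cov}]}w(x),\qquad V_{imp}(w)=\sum_q\max_x w(x)K(q|x).$$

Every obfuscator satisfies $1/N\le\alpha_{ind}\le\min(\alpha_{cov},\alpha_{imp})$ [1, Proposition 1 and Theorem 1]. We call it *perfect* if $\alpha_{ind}=1/N$, or equivalently if $p_Z$ is almost surely uniform on $Z$. When $R_{imp}\le R_{cov}$, perfect obfuscators satisfy $\alpha_{cov}\alpha_{imp}\ge1/N$ [1, Theorem 2]. All our examples use $R_{cov}=R_{imp}=1$.

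### C. Flat Decompositions

The following notion lets us treat all block sizes together.

*Definition 1 (Flat Decomposition):* A flat decomposition assigns weights $y_S\ge0$ to the nonempty finite sets $S\subseteq\mathcal Q$ so that $\sum_{S\ni x}y_S=T_X(x)$ for every $x$. Its *value* in a game is $\sum_S y_SV(S)$.

A perfect obfuscator of block size $M$ gives the flat decomposition $y_S=\mathbb P[Z=S]/M$, whose value is the success probability of the optimal adversary. A lower bound for flat decompositions thus applies to perfect obfuscators of every block size. We obtain such bounds by exchanging sums: if $V(S)\ge\sum_{x\in S}\delta(x)$ whenever $y_S>0$, then
$$\sum_S y_SV(S)\ge\mathbb E[\delta(X)].\tag{1}$$

We also use systematic sampling [5]. If numbers $\pi(x)\in[0,1]$ sum to an integer $M$, there is a random set of size $M$ that contains each $x$ with probability $\pi(x)$. To obtain it, lay intervals of lengths $\pi(x)$ end to end, and select those hit by $U,U+1,\dots,U+M-1$, with $U$ uniform in $[0,1)$.

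Taking $\pi=MT_X$ and conditioning the set to contain $X$ gives a perfect obfuscator whenever $M\le1/\tau$. This condition is also necessary, since a perfect obfuscator has $\mathbb P[x\in Z]=MT_X(x)$.

## III. Perfect Indistinguishability Is Not the Best Case

### A. Ladders

Our main examples describe a user who asks broad and narrow questions equally often.

*Definition 2 (Ladder):* Fix integers $1\le k_1\le\dots\le k_h$, and set $k_0=0$. A ladder has $h$ levels. Level $j$ consists of $k_j$ queries, labeled by the intervals of the partition of $[0,1)$ into $k_j$ equal parts. For a query $x$ of level $j$, we write $k(x)=k_j$. We set
$$L=\sum_{j=1}^hk_j,\qquad \beta=\frac1h\sum_{j=1}^h\Big(1-\frac{k_{j-1}}{k_j}\Big).$$
The ladder also has $D$ *hint points*, labeled $(i-\frac12)/D$ for $i=1,\dots,D$, where $D$ is a common multiple of the $k_j$. The hint points *of $x$* are the $D/k(x)$ hint points of its ladder whose labels lie in its interval.

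We take $G$ disjoint copies of a ladder. The user chooses a copy, a level, and a query of that level, each uniformly, and never issues a hint point. Thus $T_X(x)=1/(Ghk(x))$ and $\tau\le1/G$. Since $G$ is arbitrary, perfect obfuscators can be made available up to any desired block size.

A finite space containing these points is *$\varepsilon$-faithful* if, for every user query $x$, the ball $B[x,1]$ contains the hint points of $x$, and they form at least a fraction $1-\varepsilon$ of it.

For $c\le G$, the *ladder obfuscator* $\mathcal O_c$ sends all user queries of the copy containing $X$ and of $c-1$ other uniformly chosen copies.

*Proposition 1:* In an $\varepsilon$-faithful space, $\mathcal O_c$ has block size $cL$, with $\alpha_{ind}=1/(chk_1)$ and $|\alpha_{imp}-1/h|\le\varepsilon$. Every flat decomposition has imprecision value at least $\beta-\varepsilon$.

*Proof:* Let $K_0(\cdot|x)$ be uniform on the hint points of $x$, and let $V_0$ be the imprecision function with $K_0$ in place of $K$. The two hint distributions are within total variation distance $\varepsilon$. Hence $|V_{imp}(w)-V_0(w)|\le\varepsilon\sum_xw(x)$ for $w$ supported on user queries. As $\sum_Sy_S|S|=1$, it suffices to work with $V_0$.

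The posterior of $\mathcal O_c$ is $p(x)=1/(chk(x))$, which gives $\alpha_{ind}$. Each of the $cD$ possible hints has $\max_xp(x)K_0(q|x)=1/(chD)$. Thus $V_0(p)=1/h$.

For the lower bound, let $\delta(x)=1-k_{j-1}/k_j$ on level $j$. A point $q$ is a hint point of exactly one query on each level of its copy, and that query has $\delta(x)K_0(q|x)=(k_j-k_{j-1})/D$. These terms are nonnegative and telescope. For any set $S$ of user queries, we therefore have
$$\max_{x\in S}K_0(q|x)\ge\sum_{x\in S}\delta(x)K_0(q|x).$$
Summing over $q$ gives
$$V_0(S)\ge\sum_{x\in S}\delta(x).\tag{2}$$
Since $\mathbb E[\delta(X)]=\beta$, the claim follows from (1). □

### B. Imprecision in the Plane

*Proposition 2:* For any level sizes, any $G$ and any $\varepsilon>0$, there is an $\varepsilon$-faithful space $\mathcal Q\subset\mathbb R^2$, with the Euclidean distance, in which $\mathcal O_c$ has $\alpha_{cov}\le1/c$.

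*Proof:* Identify the plane with $\mathbb C$. Place the hint point labeled $t$ at $e^{it}$, and the query labeled $[u,v)$ at $x=e^{iu}+e^{iv}$. With $\theta=(u+v)/2$ and $w=(v-u)/2$,
$$|x-e^{it}|^2=1+4\cos w\,\big(\cos w-\cos(t-\theta)\big).$$
For $t\in[0,1)$, this is less than $1$ when $u<t<v$, and greater than $1$ when $t\notin[u,v]$. No hint label is an endpoint. We can therefore perturb the queries to make them distinct while preserving these inequalities.

Translate the copies far apart. A unit ball then meets at most one copy, so $\alpha_{cov}\le1/c$. The ball $B[x,1]$ consists of the hint points of $x$ and at most $L$ other points. The space is thus $\varepsilon$-faithful for large $D$. □

*Theorem 1 (Separation in the Plane):* For all integers $b,h\ge2$ and $G\ge1$, and every $\varepsilon>0$, there are a finite $\mathcal Q\subset\mathbb R^2$ and a user with $\tau\le1/G$ such that:

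1) For each $c\le G$, some obfuscator of block size $c(b^h-1)/(b-1)$ has
$$\alpha_{ind}=\frac1{ch},\qquad\alpha_{cov}\le\frac1c,\qquad\alpha_{imp}\le\frac1h+\varepsilon.$$
2) Every flat decomposition has imprecision value at least $1-1/b$. Hence every perfect obfuscator, of any block size, has $\alpha_{imp}\ge1-1/b$.

*Proof:* Take $k_j=b^{j-1}$, so that $\beta=1-1/b+1/(bh)$. Apply Propositions 1 and 2 with parameter $\min(\varepsilon,1/(bh))$. □

For instance, with $b=h=c=4$, a block of 340 queries holds the coverage and imprecision attacks to about 25%. Every perfect obfuscator loses the imprecision game at least 75% of the time, however many queries it sends.

### C. Coverage

The coverage adversary receives no hint, yet coverage can fail in the same way.

*Proposition 3:* Suppose $\rho:=\sum_j1/k_j\le1$. For any $G$ and $\varepsilon>0$, there is an $\varepsilon$-faithful space in which $\mathcal O_1$ has $\alpha_{cov}=1/h$, and every flat decomposition has coverage value at least $\beta-\rho/h$.

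*Proof:* Call a set $A$ of user queries *light* if, in each copy, the sum of $1/k(x)$ over the members of $A$ is at most $1$. Add one new point $c_A$ for each light set $A$. Put each user query $x$ at distance $1$ from its hint points and from every $c_A$ with $x\in A$. Put all other distinct pairs at distance $2$. This is a metric. The number of new points does not depend on $D$, so the space is $\varepsilon$-faithful for large $D$.

The user queries in any unit ball form a light set. For a ball centered at a hint point, this uses $\rho\le1$. Conversely, every light set arises in this way. Under $\mathcal O_1$, a light set has posterior mass at most $1/h$, with equality for a full level. Hence $\alpha_{cov}=1/h$.

We claim that every set $S$ of user queries satisfies
$$V_{cov}(S)\ge V_0(S)-\sum_{x\in S}\frac1{k(x)}.\tag{3}$$
Both sides are additive over copies, so assume that $S$ lies in one copy. If $S$ is light, then $V_{cov}(S)=|S|$ and (3) holds.

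Otherwise, let $n=V_{cov}(S)$, the size of a largest light subset of $S$. An optimal strategy for $V_0(S)$ assigns each of the $D$ hint points to one query. Its success probabilities $g(x)\in[0,1]$ therefore satisfy $\sum_{x\in S}g(x)/k(x)\le1$. If they summed to at least $n+1$, the $n+1$ members of $S$ with largest $k(x)$ would form a light set, which is impossible. Thus $V_0(S)<n+1$. Since $S$ is not light, the sum in (3) exceeds $1$, and (3) follows.

Finally, combine (1), (2) and (3), using $\mathbb E[1/k(X)]=\rho/h$. □

*Theorem 2 (Simultaneous Separation):* For every $\varepsilon>0$ and $G\ge1$, there are a finite metric space and a user with $\tau\le1/G$ for which some obfuscator has $\alpha_{ind},\alpha_{cov},\alpha_{imp}\le\varepsilon$, while every perfect obfuscator, of any block size, has $\alpha_{cov},\alpha_{imp}\ge1-\varepsilon$.

*Proof:* Take $h\ge\max(2,2/\varepsilon)$ and $k_j=2h^{j-1}$. Then $\rho\le1$ and $\beta\ge1-1/h$. Apply Propositions 1 and 3 with parameter $\varepsilon/2$. □

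### D. Uniform Users

Ladders use a skewed distribution and many points that the user never issues. Neither is needed for imprecision, provided that a bound on the block size is fixed first.

*Theorem 3 (Uniform Users):* For all integers $b,h\ge2$ and $M_0\ge1$, there is a finite metric space with the following property. For the user who is uniform on the whole space, some obfuscator of block size $N=1+b+\dots+b^h$ has $\alpha_{ind},\alpha_{cov},\alpha_{imp}\le3/(h+1)$, while every perfect obfuscator of block size at most $M_0$ has
$$\alpha_{imp}\ge\frac h{h+1}\Big(1-\frac1b\Big)^3.$$

*Proof:* Free groups are residually finite [6]. Hence there is a finite group $\Gamma$ with elements $g_{j,i}$, for $1\le j\le h$ and $1\le i\le b$, such that no nonempty reduced word in them of length at most $M_0N$ equals the identity. Let $\mathcal Q=\{0,\dots,h\}\times\Gamma$, and call the first coordinate the *layer*. Join $(j,v)$ to each $(j-1,vg_{j,i})$.

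This graph has no cycle of length at most $M_0N$. In particular, a vertex of layer $j$ has exactly $b^{j-i}$ descendants in each layer $i\le j$, and $b^{h-j}$ ancestors in layer $h$. Put each vertex of a positive layer at distance $1$ from its descendants in layer $0$, and all other distinct pairs at distance $2$. A vertex of layer $j\ge1$ then has a unit ball of size $b^j+1$.

The obfuscator chooses a uniform ancestor of $X$ in layer $h$, and sends it with all its descendants. A vertex of layer $j$ in the block has posterior probability $b^{j-h}/(h+1)$. A unit ball meets the block either in at most one vertex per layer, or in at most one vertex outside layer $0$. Hence $\alpha_{ind}\le\alpha_{cov}\le2/(h+1)$.

In the imprecision game, $X$ lies in layer $0$ with probability $1/(h+1)$. It lies in a positive layer and equals its hint with probability at most $\sum_{j\ge1}b^{-j}/(h+1)\le1/(h+1)$. In the remaining case, each of the $b^h$ possible hints contributes at most $b^{-h}/(h+1)$ to the success probability. Thus $\alpha_{imp}\le3/(h+1)$.

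Now let $|S|\le M_0$. The set $S$ and its descendants induce a forest. Root each component arbitrarily. Say that $x\in S$, of layer $j(x)\ge1$, *owns* a descendant $q$ in layer $0$ if the path from $x$ to $q$ leads away from the root.

At most one edge at $x$ leads toward the root, so $x$ owns at least $(1-1/b)b^{j(x)}$ points. The owners of $q$ lie on the path from $q$ to the root, each at distance $j(x)$ from $q$, so their layers are distinct. Using $1/(b^j+1)\ge(1-1/b)b^{-j}$ and summing a geometric series, we get
$$\max_{x\in S}K(q|x)\ge\Big(1-\frac1b\Big)^2\sum_{x\text{ owns }q}b^{-j(x)}.$$
Summing over $q$ shows that $V_{imp}(S)$ is at least $(1-1/b)^3$ times the number of members of $S$ outside layer $0$. We conclude by (1). □

## IV. Making an Obfuscator Perfect

We now bound how much can be lost. For $0<\alpha<1$ and $\Lambda\ge1$, define
$$F(\alpha,\Lambda)=1-(1-\alpha)\Lambda^{-\alpha/(1-\alpha)},$$
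and set $F(1,\Lambda)=1$. This function is nondecreasing in $\Lambda$. Since $e^{-u}\ge1-u$, it satisfies $F(\alpha,\Lambda)\le\alpha(1+\ln\Lambda)$.

*Theorem 4 (Conversion):* Let $\mathcal O$ be an obfuscator with block size $N$ and indistinguishability $\alpha_{ind}$. Let $M$ be an integer with $N\le M\le1/(6\tau)$, and set
$$\eta=6M\tau,\qquad C=(1+\eta)(1+\eta+N/M)\le6.$$
There is a perfect obfuscator $\mathcal O'$ of block size $M$ such that, in every game with optimal success probability $\alpha>0$ against $\mathcal O$, the optimal success probability against $\mathcal O'$ satisfies
$$\alpha'\le C\,F(\alpha,N\alpha_{ind}/\alpha).$$
In particular, for coverage and imprecision at all radii,
$$\alpha'\le C\,F(\alpha,N)\le C(1+\ln N)\,\alpha.$$

The last statement follows from $\alpha_{ind}\le\alpha$. The first follows by combining Propositions 4 and 5 below. We cut each posterior into uniform pieces, and then pack these pieces into blocks of a fixed size.

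### A. Layering

For a block $Z$ and $t>0$, let $S_t=\{x:p_Z(x)>t\}$. The *layered decomposition* gives each nonempty set $S$ the weight
$$y_S=\mathbb E\int_0^\infty\mathbf 1\{S_t=S\}\,dt.$$
It is flat, because $\sum_{S\ni x}y_S=\mathbb E[p_Z(x)]=T_X(x)$, and its sets have size at most $N$. Decomposing a distribution into level sets is standard [7], [8]. What we need is a sharp bound on the resulting value.

*Proposition 4:* In every game with $\alpha>0$, the layered decomposition has value $v\le F(\alpha,\Lambda)$, where $\Lambda=N\alpha_{ind}/\alpha$.

*Proof:* The case $\alpha=1$ is immediate. Otherwise, since $\int|S_t|\,dt=1$, we have $1-v=\mathbb E[f]$, where
$$f=\int_0^\infty\big(|S_t|-V(S_t)\big)\,dt.$$
Fix a block. Let $p_1\ge\dots\ge p_n>0$ be its nonzero posterior probabilities, and let $a=V(p_Z)$. Divide $[0,1)$ into consecutive intervals of lengths $p_1,\dots,p_n$, and let $\varphi$ equal $p_i$ on the $i$-th interval. Then $\varphi$ is nonincreasing and $\int_0^11/\varphi=n\le N$. The set $S_t$ corresponds to the initial interval $[0,s_t)$ on which $\varphi>t$.

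View any $g\in\mathcal G$ as a step function on the same intervals. It satisfies $0\le g\le1$ and $\int_0^1g\le a$. As $1/\varphi$ is nondecreasing,
$$|S_t|-\sum_{x\in S_t}g(x)=\int_0^{s_t}\frac{1-g(u)}{\varphi(u)}\,du\ge\int_0^{\max(s_t-a,0)}\frac{du}{\varphi(u)}.$$
Take the infimum over $g$ and integrate over $t$. For $u<1-a$, the condition $u<s_t-a$ is equivalent to $t<\varphi(u+a)$. Hence
$$f\ge\int_0^{1-a}\frac{\varphi(u+a)}{\varphi(u)}\,du.\tag{4}$$
The logarithm of this integrand telescopes:
$$\int_0^{1-a}\ln\frac{\varphi(u+a)}{\varphi(u)}\,du=-\int_0^a\ln\varphi-\int_{1-a}^1\ln\frac1\varphi\ge-a\ln p_1-a\ln\frac Na.$$
The last step uses Jensen's inequality, and the right side is read as $0$ when $a=0$.

For all $\xi,\theta>0$, we have $\xi\ge\theta(1-\ln\theta+\ln\xi)$. Applying this to the integrand of (4) gives
$$f\ge\theta\Big[(1-a)(1-\ln\theta)-a\ln\frac{Np_1}a\Big].$$
Now average over blocks. We have $\mathbb E[a]=\alpha$ and $\mathbb E[p_1]=\alpha_{ind}$, so the log-sum inequality gives $\mathbb E[a\ln(Np_1/a)]\le\alpha\ln\Lambda$. Therefore
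$$1-v\ge\theta\big[(1-\alpha)(1-\ln\theta)-\alpha\ln\Lambda\big].$$
Choosing $\theta=\Lambda^{-\alpha/(1-\alpha)}$ yields $1-v\ge(1-\alpha)\theta$. □

### B. Packing

The pieces have different sizes and may overlap. We must nevertheless produce exactly $M$ distinct queries with an exactly uniform posterior. As in [1], we first draw a key. Ours is a union of pieces slightly larger than the block.

*Proposition 5:* Take a flat decomposition into sets of size at most $N$, and let $M,\eta,C$ be as in Theorem 4. There is a perfect obfuscator of block size $M$ against which the success probability in every game is at most $C$ times the value $v$ of the decomposition.

*Proof:* Let $Y=\sum_Sy_S\le1$, and draw independent sets $S_1,S_2,\dots$ with probabilities $y_S/Y$. Stop at the first time $\sigma$ when their union $W$ has at least $(1+\eta)M$ elements. Then
$$(1+\eta)M\le|W|\le M':=(1+\eta)M+N\le3M.$$
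The support of $T_X$ has at least $6M$ elements, each appearing after a geometric waiting time. Hence $\lambda:=\mathbb E[\sigma]/Y$ is finite. Subadditivity and Wald's identity give
$$\mathbb E[V(W)]\le\lambda v.\tag{5}$$

Let $r(x)=\mathbb P[x\in W]$. By Wald's identity, $x$ appears on average in $\lambda T_X(x)$ of the sets drawn. After its first appearance, the remaining draws form a fresh sequence, and the process stops no later than a new run on that sequence would. Consequently,
$$r(x)\le\lambda T_X(x)\le r(x)\big(1+\lambda T_X(x)\big)\le r(x)(1+\lambda\tau).$$
Summing over $x$ gives $\lambda\le3M(1+\lambda\tau)$. Thus $\lambda\tau\le\frac\eta2(1+\lambda\tau)$, and $\eta\le1$ implies $\lambda\tau\le\eta$. On the support of $T_X$, the ratio $u(x)=T_X(x)/r(x)$ therefore satisfies
$$1/\lambda\le u(x)\le(1+\eta)/\lambda.\tag{6}$$

For a possible value $w$ of $W$, write $u(w)=\sum_{x\in w}u(x)$ and $\pi_w(x)=Mu(x)/u(w)$. These numbers sum to $M$ over $x\in w$. By (6), each is at most $M(1+\eta)/|w|\le1$. Systematic sampling gives a distribution $\mu_w$ on $M$-subsets of $w$ with these inclusion probabilities.

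On input $x$, the obfuscator draws a key $w$ from the law of $W$ conditioned on containing $x$. It then draws a block $z$ from $\mu_w$ conditioned on containing $x$. For $x\in z\subseteq w$, the joint probability of $(x,w,z)$ is
$$T_X(x)\,\frac{\mathbb P[W=w]}{r(x)}\,\frac{\mu_w(z)}{\pi_w(x)}=\mathbb P[W=w]\,\mu_w(z)\,\frac{u(w)}M.$$
This does not depend on $x\in z$, so the obfuscator is perfect. By monotonicity, (6) and (5), the optimal success probability is
$$\sum_{w,z}\mathbb P[W=w]\,\mu_w(z)\,\frac{u(w)}M\,V(z)\le\frac{(1+\eta)M'}{\lambda M}\,\mathbb E[V(W)]\le Cv.\qquad\square$$

*Assumptions:* The condition $M\le1/(6\tau)$ is within a factor $6$ of the condition for any perfect obfuscator of block size $M$ to exist. The constant $C$ tends to $1$ when $N/M\to0$ and $M\tau\to0$.

## V. The Price of Perfect Indistinguishability

### A. Tightness

The ladder of Theorem 1, with $c=1$, has $b^{h-1}\le N\le2b^{h-1}$ and $\beta=F(1/h,b^{h-1})$. It therefore attains the function of Theorem 4 with $N$ changed by at most a factor $2$. Allowing non-integer ratios between levels gives tightness over a wide range of parameters.

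*Theorem 5 (Tightness):* As $N\to\infty$, the following holds uniformly over integers $2\le h\le N/2$, $G\ge1$, and reals $\varepsilon>0$. There are a finite $\mathcal Q\subset\mathbb R^2$, a user with $\tau\le1/G$, and an obfuscator of block size $N$ with $|\alpha_{imp}-1/h|\le\varepsilon$, such that every perfect obfuscator, of any block size, has
$$\alpha_{imp}\ge(1-o(1))\,F(1/h,N).$$
If $h\le\sqrt N/2$, there is a finite metric space in which both statements hold for coverage and imprecision simultaneously.

*Proof:* Let $\ell=\ln N$, and set
$$r=\min(h,\lceil\ell^2\rceil),\qquad s=\lceil\ell^3\rceil,\qquad b=(N/\ell^6)^{1/(r-1)}.$$
Start with $r$ levels of sizes $k_j=\lceil sb^{j-1}\rceil$. For large $N$, they contain at most $2rsN/\ell^6\le N/2$ queries. They also satisfy $\sum_j1/k_j\le r/s\le2/\ell$ and $k_{j-1}/k_j\le1/b+1/s$.

Add $h-r$ further levels, and sort all levels by size. The new levels have size $1$ in the planar case, and size $2h$ in the simultaneous case. Either way, they add at most $N/2$ queries. Inserting a level cannot decrease $\sum_j(1-k_{j-1}/k_j)$, because $(1-u)+(1-u')\ge1-uu'$ for $u,u'\in[0,1]$.

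Write $\gamma(m,u)=m(1-e^{-u/m})$. We then have
$$h\beta\ge1+\gamma(r-1,\ell-6\ln\ell)-2/\ell,\qquad hF(1/h,N)=1+\gamma(h-1,\ell).$$
Concavity in $u$ gives $\gamma(r-1,\ell-6\ln\ell)\ge(1-6\ln\ell/\ell)\,\gamma(r-1,\ell)$. If $r=h$, this proves $\beta\ge(1-o(1))F(1/h,N)$. If $r<h$, the same conclusion follows from
$$\gamma(r-1,\ell)\ge\ell-\frac{\ell^2}{2(r-1)}\ge\ell-1,\qquad\gamma(h-1,\ell)\le\ell.$$

In the simultaneous case, $\rho\le2/\ell$ when $r=h$, and $h\beta\ge1$ always. When $r<h$, we have $\rho\le1/2+2/\ell\le1$ and $h\beta\ge(1-o(1))\ell$. Either way, $\beta-\rho/h=(1-o(1))\beta$.

Apply Proposition 1, together with Proposition 2 or 3, with parameter $\min(\varepsilon,N^{-2})$ and $D\ge N$. Finally, pad the blocks of $\mathcal O_1$ to size $N$ with fixed hint points, which changes no posterior. □

Since $G$ is arbitrary, these examples lie in the regime where Theorem 4 holds with $C\to1$. Taking $h=\lfloor\sqrt N/2\rfloor$ gives $hF(1/h,N)=(1+o(1))\ln N$. For sufficiently diffuse users, the worst-case ratio between the best perfect obfuscator of any block size and the best obfuscator of block size $N$ is therefore
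$$(1+o(1))\ln N,$$
for both coverage and imprecision.

### B. Indistinguishability-Imprecision Tradeoff

Proposition 4 also transfers our lower bounds to imperfect obfuscators. The product $N\alpha_{ind}\ge1$ measures how far an obfuscator is from perfect.

*Corollary 1:* For the space and user of Theorem 1, every obfuscator, of any block size $N$, satisfies
$$N\alpha_{cov}\ge N\alpha_{ind}\ge\frac{\alpha_{imp}}e\,b^{\,1/\alpha_{imp}-1}.$$

*Proof:* Let $\alpha=\alpha_{imp}$, the case $\alpha=1$ being immediate. Theorem 1 and Proposition 4 give $F(\alpha,N\alpha_{ind}/\alpha)\ge1-1/b$. Equivalently,
$$N\alpha_{ind}/\alpha\ge\big((1-\alpha)b\big)^{(1-\alpha)/\alpha}.$$
We conclude with $(1-\alpha)^{(1-\alpha)/\alpha}\ge1/e$. □

The ladder obfuscator has $N\alpha_{ind}\le2b^{h-1}/h$, within a factor $2e$ of this bound evaluated at $\alpha_{imp}=1/h$. By comparison, the bound of [1] for perfect obfuscators is $N\alpha_{cov}\ge1/\alpha_{imp}$.

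For other users, even a very small departure from perfection is valuable.

*Corollary 2:* For all integers $h\ge2$ and $c\ge1$, there are a finite planar space, a user, and an obfuscator with $\alpha_{cov}\le1/c$,
$$N\alpha_{ind}\le1+2/\sqrt h,\qquad N\alpha_{cov}\alpha_{imp}\le1+3/\sqrt h,$$
such that every perfect obfuscator has an imprecision level at least $\frac14\log_2h$ times as large.

*Proof:* Let $m=\lfloor\frac12\log_2h\rfloor$. Take $h-m$ levels of size $1$, followed by levels of sizes $2,4,\dots,2^m$. Then $L\le h+2\sqrt h$ and $h\beta=1+m/2>\frac14\log_2h$. Apply Propositions 1 and 2 with $G\ge c$ and a sufficiently small $\varepsilon$. □

## VI. Discussion

### A. Related Work

Our results contradict none of the theorems of [1]. They show that restricting attention to perfect obfuscators can exclude every good solution. Equal plausibility is also a common ideal for honeywords [9] and ring signatures [10]. Theorem 4 uses no metric, so it applies to any mechanism that hides one secret in one published list.

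Syverson [11] criticized entropy-based measures of anonymity, and it is well known that different gain functions can rank mechanisms differently. Our function $V$ is a vulnerability in the sense of Alvim et al. [12]. Our separations concern the entire class of mechanisms that are optimal for indistinguishability, and come with a matching upper bound.

The closest technical work we know is Li's study of discrete layered entropy [8]. It considers random sets on which a secret is conditionally uniform, and shows that the level-set construction preserves Shannon entropy up to a logarithmic additive term. A factor $O(\log N)$ in Proposition 4 would likewise follow from standard grouping of probabilities by powers of two. Our additions are the sharp function $F$, the conversion to blocks of fixed size, and the lower bounds in the games of [1]. A tree-based planar construction in a similar spirit to our ladders appears in the lower bound of Mulzer and Werner for shallow partitions [13].

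### B. Topics of Similar Size

The loss in imprecision is caused by differences between topic sizes.

*Proposition 6:* Suppose that the sizes $|B[x,R_{imp}]|$, over the support of $T_X$, differ by a factor at most $\kappa$. Then the obfuscator of Theorem 4 has $\alpha'_{imp}\le C(1+\ln\kappa)\,\alpha_{imp}$.

*Proof:* Fix a block and a hint $q$, and let $m=\max_xp_Z(x)K(q|x)$. The integral $\int\max_{x\in S_t}K(q|x)\,dt$ is the area of the union of the rectangles $[0,p_Z(x))\times[0,K(q|x)]$. Their nonzero heights lie in some interval $[k,\kappa k]$. At height $s>0$, the union has width at most $m/\max(s,k)$. Its area is thus at most $m(1+\ln\kappa)$. Sum over $q$, average over blocks, and apply Proposition 5. □

The experiments of [1] use dense uniform points on a torus, where topics have nearly equal sizes. Little loss in imprecision is to be expected in that setting.

### C. Future Work

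Our examples are worst-case constructions for a single query, and we make no claim about computational efficiency. Three questions remain open.

1) How large is the loss for real users and semantic distances? Proposition 6 identifies the variation of topic sizes as the quantity to measure for imprecision.
2) Can the sharp constant be achieved without enlarging the block? For $M=N$, our constant $C$ tends to $2$ as $N\tau\to0$.
3) Does the separation for coverage also hold for a uniform user?

## VII. Conclusion

Making every query in a block equally plausible is optimal against an adversary who guesses the query from the block alone. We have shown that it can leave a user almost unprotected against the other two adversaries of [1], at every block size, even when a simple obfuscator resists all three. For sufficiently diffuse users, the worst-case loss relative to obfuscators of block size $N$ is a factor $(1+o(1))\ln N$. Designers should therefore balance indistinguishability against coverage and imprecision, since optimizing it first can put both out of reach.
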